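# Ehrenpreis–Palamodov Priors on Smooth Bounded Domains: The Method of Images Characterizes Ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

Boundary Ehrenpreis–Palamodov Gaussian processes (B-EPGPs) are built from solutions of a PDE on the whole space that also satisfy a boundary condition. We determine when this idea works for the wave equation in a bounded, connected domain $\Omega\subset\mathbb R^n$, $n\ge2$, with smooth boundary. Under Dirichlet or Neumann conditions, every smooth solution in $\Omega$ extends to a solution on the whole space if and only if $\Omega$ is an ellipsoid. Under a Robin condition with constant positive coefficient, this happens only for balls. The same domains are exactly those admitting a fixed Gaussian prior, whose sample paths are global waves satisfying the boundary condition, that learns every smooth solution from noisy random samples at an algebraic rate. We assume no convexity or analyticity of the domain, and no growth condition on the extensions.

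## 1 Introduction

A linear PDE with constant coefficients has many exponential solutions. Härkönen et al. (2023) combine them with Gaussian weights to obtain priors whose samples solve the equation exactly. Anonymous (2026) introduces B-EPGP, which also enforces boundary conditions on flat walls, and leaves curved boundaries untreated.

The approximation theorem behind B-EPGP comes from the method of images. A Dirichlet or Neumann solution in a halfspace is reflected to a solution on the whole space, where the Ehrenpreis–Palamodov theorem applies. The formula for the reflection needs a flat wall, but its conclusion makes sense for any domain:

> For which domains is every wave that reflects at the boundary the restriction of a wave travelling freely through space?

We answer this for bounded domains with smooth boundary, and show that the answer governs the statistical performance of Ehrenpreis–Palamodov priors. Our contributions are:

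1. **Rigidity.** Among bounded, connected, smooth domains in dimension $n\ge2$, only ellipsoids have this extension property under Dirichlet or Neumann conditions. Under constant positive Robin conditions only balls do. The same classification holds for the heat and Schrödinger equations.
2. **Construction.** On these domains we build priors from real plane waves that satisfy the wave equation and the boundary condition exactly. For any $\epsilon>0$, one of them learns every smooth solution from $N$ noisy uniform samples with mean squared error $O(N^{-1+\epsilon})$.
3. **Impossibility.** On all other bounded, connected, smooth domains, every fixed centered Gaussian prior on global waves satisfying the boundary condition fails to learn some smooth solution at any algebraic rate.

Section 2 sets up the problem and Section 4 states the results. The proofs are in Appendix A.

## 2 The Problem

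Throughout, $n\ge2$ and $\Omega\subset\mathbb R^n$ is a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outer unit normal $\nu$. We study

$$\begin{cases}\partial_t^2w-\Delta w=0&\text{in }\mathbb R\times\Omega,\\ Bw=0&\text{on }\mathbb R\times\Gamma.\end{cases}\tag{BVP}$$

Here $Bw=w$ (Dirichlet), or $Bw=\partial_\nu w+\gamma w$ with $\gamma=0$ (Neumann) or with a constant $\gamma>0$ (Robin). Let $\mathcal S$ be the space of solutions in $C^\infty(\mathbb R\times\overline\Omega)$. Let $(u_j)_{j\ge1}$ be a real orthonormal basis of $L^2(\Omega)$ with

$$-\Delta u_j=k_j^2u_j,\qquad Bu_j=0,\qquad 0\le k_1\le k_2\le\cdots.$$

A **free wave** is a continuous function on $\mathbb R^{1+n}$ that solves the wave equation in the sense of distributions. Let $\mathcal F$ be the space of real $C^2$ free waves satisfying $Bw=0$ on $\mathbb R\times\Gamma$, with the topology of $C^2$ convergence on compact sets.

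An **exact prior** is a centered Gaussian measure on $\mathcal F$. This includes every centered Gaussian sum, series or integral of exponential solutions that converges in this topology and satisfies the boundary condition. Its frequencies may be complex and its weights correlated.

For regression, put $Q=(0,1)\times\Omega$. We observe $y_i=w(q_i)+\varepsilon_i$ for $1\le i\le N$, where the $q_i$ are uniform on $Q$, the $\varepsilon_i$ are $\mathcal N(0,\sigma_0^2)$ with $\sigma_0>0$, and all are independent. Let $\hat w_N$ be the posterior mean. A prior **learns $w$ at an algebraic rate** if

$$\mathbb E\|\hat w_N-w\|_{L^2(Q)}^2\le CN^{-\delta}\quad\text{for all }N,$$

where $C,\delta>0$ may depend on $w$.

## 3 Related approaches to boundaries and plane waves

Priors built from eigenfunctions of $\Omega$ are available on general domains (Solin & Kok, 2019; Gulian et al., 2022). Their samples are defined only in the domain. Our question is whether a prior can consist of global solutions, as in the Ehrenpreis–Palamodov construction.

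For polytopes, extension of eigenfunctions is understood. Building on Bérard (1980) and McCartin (2008), Rowlett et al. (2021) show that the first Dirichlet eigenfunction of a polytope extends analytically to $\mathbb R^n$ exactly when the polytope is an alcove of a reflection group. Their argument uses flat faces.

For curved boundaries, the question arises in the inside–outside duality of quantum billiards (Dietz & Smilansky, 1993). Eckmann & Pillet (1995) give examples of eigenfunctions that do not extend. Gutkin (2003) obtains non-extension for planar nonconvex billiards with suitable periodic orbits, by comparing free propagation with the billiard flow. We use such a comparison too. We know of no earlier classification of smooth domains by the extension property.

Harmonic functions have related extension theorems (Gardiner & Render, 2016). The conjecture of Khavinson & Shapiro (1992) also singles out ellipsoids, but it concerns the Laplace equation with inhomogeneous data. We neither use nor prove it.

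Several ingredients come from earlier work. Separation of variables in ellipsoids and integral formulas for ellipsoidal wave functions are classical (Arscott, 1964), as are the associated integrals of motion (Moser, 1980). Bourgain & Rudnick (2011) complexify common nodal hypersurfaces, and Deschamps (1971) relates complex points to Gaussian beams. Agranovsky & Quinto (1996) use cancellation of singularities at mirror points. Lemma 4 yields an analytic version of the real-zero condition of Helton & Vinnikov (2007). The last planar step is a Schwarz function argument of the kind used for null quadrature domains (Sakai, 1981).

## 4 B-EPGP with a curved boundary

At a flat wall, a B-EPGP feature combines an incident plane wave with its reflection. A curved wall reflects into a continuum of directions, so we look for features

$$u_j(x)=\int_{S^{n-1}}e^{ik_jx\cdot\omega}g_j(\omega)\,d\omega.\tag{1}$$

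With independent standard normal weights $\xi_j,\xi_j'$, the candidate prior is

$$f(t,x)=\sum_j(1+k_j)^{-s}\big(\xi_j\cos k_jt+\xi_j'\sin k_jt\big)u_j(x).\tag{2}$$

Here and below, $\sin k_jt$ is to be read as $t$ if $k_j=0$. The issue is whether the features exist and whether the series converges outside $\Omega$.

### 4.1 Theoretical results

**Theorem 1 (Characterization of ellipsoids).** *For $\Omega$ and $B$ as in Section 2, the following are equivalent.*

**(a)** *$\Omega$ is an ellipsoid, and in the Robin case a ball.*

**(b)** *Every $w\in\mathcal S$ is the restriction of a free wave.*

**(c)** *Every $u_j$ extends to a solution of $\Delta u_j+k_j^2u_j=0$ on $\mathbb R^n$, and for each $R$ there is $C_R$ such that*
$$\sup_{|x|\le R}|u_j(x)|\le C_R(1+k_j)^{C_R}\quad\text{for all }j.$$

**(d)** *Some exact prior learns every $w\in\mathcal S$ at an algebraic rate.*

**Theorem 2 (B-EPGP on ellipsoids).** *Assume (a). Then each $u_j$ has the form (1) with $g_j$ smooth, and $\sup_{\mathbb R^n}|u_j|\le C(1+k_j)^C$. For all sufficiently large $s$, the series (2) defines an exact prior, and*
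$$\mathbb E\|\hat w_N-w\|^2_{L^2(Q)}\le C_{w,s}N^{-1+n/(2s)}\quad\text{for every }w\in\mathcal S.$$

**Corollary 3 (Heat and Schrödinger equations).** *Fix $\kappa\in\{1,i\}$. Condition (a) holds if and only if every solution $w\in C^\infty([0,\infty)\times\overline\Omega)$ of $\partial_tw=\kappa\Delta w$, $Bw=0$, extends to a continuous function on $[0,\infty)\times\mathbb R^n$ that solves the equation in distributions for $t>0$.*

### 4.2 An example and the mechanism

Unlike for polytopes, the first eigenfunction does not decide the question. For small $\epsilon\ne0$, the central nodal domain of $J_0(r)+\epsilon J_3(r)\cos3\varphi$ is a smooth planar domain other than an ellipse. Its first Dirichlet eigenfunction nevertheless has the form (1).

Our proof of (c)$\Rightarrow$(a) uses high frequencies instead. The boundary condition continues to a complex hypersurface $Y\supset\Gamma$, which we restrict in three steps.

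1. A non-real point of $Y$ on a real line through $\Omega$ would give a wave packet almost orthogonal to all eigenfunctions. So such lines meet $Y$ only in real points.
2. Real points of $Y$ outside $\Gamma$ would give a second mirror, whose effect must equal a fixed number of reflections in $\Gamma$. Grazing rays make this impossible.
3. Thus every real line through $\Omega$ meets $Y$ exactly twice, even after complexification. This forces a quadric, although $Y$ is not assumed algebraic.

## 5 Conclusions and limitations

The extension property underlying B-EPGP survives on ellipsoids under Dirichlet and Neumann conditions, and fails on every other bounded, connected, smooth domain. Complex frequencies and correlated weights cannot restore algebraic learning rates for all smooth solutions on those other domains.

**Limitations.** We do not classify unbounded domains or domains with corners. The negative result concerns fixed priors with global sample paths. It does not cover priors defined only in $\Omega$, approximate boundary conditions, or priors retuned with the data. We do not know whether (c) without its growth bound already implies (a).

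## A Mathematical background and proofs

Theorem 2 gives (a)$\Rightarrow$(d). We then prove (d)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(a). The product $z\cdot z'$ on $\mathbb C^n$ is always bilinear.

### A.1 Standard facts

**(F1) Eigenfunction expansions.** By Weyl's law, $1+k_j\asymp j^{1/n}$. Each norm $\|u_j\|_{C^m(\overline\Omega)}$ grows polynomially in $k_j$. If $f\in C^\infty(\overline\Omega)$ and $B\Delta^mf=0$ for all $m\ge0$, then its eigenfunction coefficients decrease rapidly and its expansion converges in $C^\infty(\overline\Omega)$.

For $w=\sum_j(w_j\cos k_jt+w_j'\sin k_jt)u_j$, put

$$\|w\|_s^2=\sum_j(1+k_j)^{2s}(|w_j|^2+|w_j'|^2).$$

Then $\mathcal S$ is the Fréchet space on which all these norms are finite. Moreover $\|w\|_0\asymp\|w\|_{L^2(Q)}$, since the Gram matrices of $(\cos k_jt,\sin k_jt)$ on $(0,1)$ are positive definite and tend to $I/2$. Restriction to $\mathbb R\times\Omega$ maps $\mathcal F$ continuously into the space with norm $\|\cdot\|_0$.

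**(F2) Uniqueness** (Hörmander, Theorem 8.6.8). Let $O_1\subset O_2$ be open convex sets. Suppose that every characteristic hyperplane of a constant-coefficient operator that meets $O_2$ also meets $O_1$. Then a distribution solution in $O_2$ that vanishes in $O_1$ is zero.

**(F3) Complexification.** A solution of $\Delta u+k^2u=0$ on $\mathbb R^n$ extends to an entire function. For $x\in\mathbb R^n$ and $z\in\mathbb C^n$ with $|z|\le\rho$,

$$|u(x+z)|\le c_ne^{c_nk\rho}\sup_{x'\in\mathbb R^n,\ |x'-x|\le c_n\rho}|u(x')|.$$

This is the usual analyticity estimate for the harmonic function $e^{kx_0}u(x)$. Taking $\rho=(1+k)^{-1}$ and using Cauchy's estimates shows that polynomial bounds on the $u_j$ pass to their derivatives.

**(F4) Singularities.** Let $U$ be a $C^2$ solution of the wave equation on $\mathbb R\times G$, where $G$ is an open ball. Call a motion $t\mapsto x+te$, $|e|=1$, *singular* if $(t,x+te;-1,e)\in\mathrm{WF}(U)$ for one $t$ with $x+te\in G$. By propagation of singularities this then holds for all such $t$.

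Suppose that $U=0$, or that $\partial_\nu U+cU=0$ for a constant $c$, on $\mathbb R\times\Sigma$, where $\Sigma\subset G$ is a smooth hypersurface. A motion crossing $\Sigma$ transversally is singular if and only if its specular reflection at that point and time is singular. See Hörmander, Theorem 24.2.1, for Dirichlet conditions and Taylor (1975) for general ones.

### A.2 Proof of Theorem 2

Write $\Omega=\{x\cdot E^{-1}x<1\}$ with $E=\operatorname{diag}(a_1^2,\dots,a_n^2)$. For $\sigma>-\min a_i^2$, set

$$d_i=(a_i^2+\sigma)^{-1},\qquad D=\operatorname{diag}(d_i),\qquad p(\sigma)=\prod_i(a_i^2+\sigma),$$

$$K_\sigma(x)=\operatorname{adj}(E+\sigma I-xx^\top)=p(\sigma)\big[(1-x\cdot Dx)D+Dx(Dx)^\top\big].$$

With $L_{il}=x_i\partial_l-x_l\partial_i$, the operator

$$T_\sigma=\operatorname{div}(K_\sigma\nabla)=p(\sigma)\Big[\sum_id_i\partial_i^2-\sum_{i<l}d_id_lL_{il}^2\Big]\tag{3}$$

commutes with $\Delta$.

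Use the coordinates $x=(E+\lambda I)^{1/2}\theta$, where $\lambda>-\min a_i^2$ and $\theta\in S^{n-1}$. They are analytic coordinates on an open set, and $\lambda\ge0$ describes $\mathbb R^n\setminus\Omega$.

**Step 1: $T_\sigma$ preserves eigenspaces.** Let $\Theta_{il}=\theta_i\partial_{\theta_l}-\theta_l\partial_{\theta_i}$. The chain rule gives

$$L_{il}^2-\Theta_{il}^2=(a_i^2-a_l^2)(\theta_i^2\partial_l^2-\theta_l^2\partial_i^2).$$

Since $d_id_l(a_i^2-a_l^2)=d_l-d_i$ and $|\theta|=1$, summing yields

$$T_\sigma=p(\sigma)\Big[(\theta\cdot D\theta)\Delta-\sum_{i<l}d_id_l\Theta_{il}^2\Big].$$

On solutions of $\Delta u=-k^2u$, this is an operator in $\theta$ alone, with coefficients independent of $\lambda$.

On $\Gamma$, the vector $\partial_\lambda x=\frac12E^{-1}x$ is normal, and it has constant length if $\Omega$ is a ball. So under (a) the boundary condition reads $u=0$ or $\partial_\lambda u+cu=0$ at $\lambda=0$, with $c$ constant. Hence $T_\sigma$ preserves each eigenspace.

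**Step 2: positivity.** The constant eigenfunction needs no argument, so fix $k>0$. Let $U$ be the column of those $u_j$ with $k_j=k$. By Step 1, $T_\sigma U=-\mu(\sigma)U$ for a matrix $\mu(\sigma)$.

On $\Gamma$ we have $(E-xx^\top)\nu=0$, so $\nu$ is an eigenvector of $K_\sigma$. Integration by parts therefore gives

$$\mu(\sigma)_{jl}=\int_\Omega K_\sigma\nabla u_j\cdot\nabla u_l+\gamma\int_\Gamma(\nu\cdot K_\sigma\nu)u_ju_l,$$

with no boundary term in the Dirichlet case. Thus $\mu$ is symmetric and polynomial in $\sigma$.

On $\overline\Omega$, the matrix $E-xx^\top$ has eigenvalues $e_l\ge0$. In the same eigenbasis, $K_\sigma$ has eigenvalues $\prod_{l\ne i}(\sigma+e_l)$. Consequently

$$\mu(\sigma)\ge k^2\sigma^{n-1}I,\qquad\mu'(\sigma)\ge0\qquad(\sigma\ge0).\tag{4}$$

**Step 3: continuation.** Take $\sigma=\lambda$. Then $x\cdot Dx=1$, $\partial_\lambda x=\frac12Dx$ and $\partial_\lambda^2x=-\frac14D^2x$. At the point $x(\lambda,\theta)$ we get

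$$\frac{T_\lambda u}{p}=\nabla^2u(Dx,Dx)+\big((\operatorname{tr}D)Dx-D^2x\big)\cdot\nabla u=4\partial_\lambda^2u+\frac{2p'}p\partial_\lambda u.$$

In the variable $r$ defined by $dr=d\lambda/(2\sqrt{p(\lambda)})$, this says

$$U_{rr}+\mu(\lambda)U=0.$$

This linear ODE has analytic coefficients, and its data at any negative $\lambda$ are analytic in $\theta$. It therefore continues $U$ analytically to $\mathbb R^n$, and the Helmholtz equation persists.

Put $H=|U|^2+(I+\mu)^{-1}U_r\cdot U_r$. By (4), for $\lambda\ge0$,

$$H_r\le2(I+\mu)^{-1}U\cdot U_r\le(1+k^2\lambda^{n-1})^{-1/2}H.$$

As $n\ge2$, the factor on the right is integrable in $r$, uniformly over the positive eigenvalues. Hence

$$\sup_{\mathbb R^n\setminus\Omega}|U|\le C\sup_\Gamma(|U|+|\nabla U|).$$

The global polynomial bound now follows from (F1).

The Fourier transform of the bounded function $U$ is annihilated by $|\xi|^2-k^2$. So (1) holds with a vector $g$ of distributions on the sphere. By (3), the equation $T_0U=-\mu(0)U$ becomes a system for $g$ whose principal part is a nonzero multiple of $\sum_{i<l}d_id_l\Theta_{il}^2$. This system is elliptic, so $g$ is smooth.

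**Step 4: the rate.** For large $s$, (F1) and (F3) show that (2) converges almost surely in $\mathcal F$. Its reproducing kernel Hilbert space $\mathbb H$ contains an extension of each $w\in\mathcal S$, with norm $\|w\|_s$. Let $\mathcal K_q\in\mathbb H$ represent evaluation at $q$.

Given the design, $\hat w_N(q)=\sum_ic_iy_i$ with weights independent of the data $y_i$. Its mean squared error is at most

$$\|w\|_s^2\,\Big\|\mathcal K_q-\sum_ic_i\mathcal K_{q_i}\Big\|_{\mathbb H}^2+\sigma_0^2\sum_ic_i^2.$$

With $\|w\|_s$ replaced by $1$, this is the mean squared error when the truth is drawn from the prior. So the risk at $w$ is at most $\max(1,\|w\|_s^2)$ times the Bayes risk.

The posterior mean minimizes the Bayes risk, so we may bound that risk using any estimator. Let $\phi_1,\dots,\phi_{2M}$ span the modes $j\le M$ and be orthonormal for the uniform distribution on $Q$. Use the estimator $\sum_l\big(N^{-1}\sum_iy_i\phi_l(q_i)\big)\phi_l$. Since the prior variance is bounded on $Q$, its Bayes risk is at most

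$$C\Big(\frac MN+\sum_{j>M}j^{-2s/n}\Big).$$

Take $M=\lceil N^{n/(2s)}\rceil$. $\square$

### A.3 From learning to extension

**Proof of (d)$\Rightarrow$(b).** The reproducing kernel Hilbert space $\mathbb H$ of an exact prior is its Cameron–Martin space, and embeds continuously in $\mathcal F$ (Bogachev, 1998). The posterior mean minimizes $\sigma_0^{-2}\sum_i(y_i-h(q_i))^2+\|h\|_{\mathbb H}^2$. Comparison with $h=0$ gives $\mathbb E\|\hat w_N\|_{\mathbb H}^2\le C_wN$.

By (d) and Markov's inequality, for each $N$ there is $h\in\mathbb H$ with $\|h\|_{\mathbb H}^2\le CN$ and $\|h-w\|_0^2\le CN^{-\delta}$. Thus $\mathcal S$ is the union over $m\in\mathbb N$ of the sets

$$A_m=\big\{w\in\mathcal S:\ \forall\epsilon\in(0,1]\ \exists h\in\mathbb H,\ \|h\|_{\mathbb H}\le m\epsilon^{-m},\ \|h-w\|_0\le\epsilon\big\}.$$

These sets are convex and symmetric. They are closed by weak compactness in $\mathbb H$. By Baire's theorem, some $A_m$ contains a ball about $0$ for some norm $\|\cdot\|_s$ with $s\ge1$. Put $L=s(m+1)$.

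Let $w^{(l)}$, $l\ge0$, be the part of $w$ with $2^{l-1}<1+k_j\le2^l$. Rescaling $w^{(l)}$ into that ball gives, for every $\eta\in(0,1]$, an $h_l\in\mathbb H$ with

$$\|h_l-w^{(l)}\|_0\le\eta\|w^{(l)}\|_0,\qquad\|h_l\|_{\mathbb H}\le C_\eta2^{lL}\|w^{(l)}\|_0.$$

Define $\|w\|_*=\sum_l2^{lL}\|w^{(l)}\|_0$, which is finite on $\mathcal S$. Take a real even $\chi\in C_c^\infty(\mathbb R)$ of integral one, and let $J_\tau$ be convolution in time with $\tau\chi(\tau t)$. The operators $J_\tau$, $\tau\ge1$, are equicontinuous on $\mathcal F$. They multiply mode $j$ by $\hat\chi(k_j/\tau)$, so $\|J_\tau v\|_*\le C\tau^L\|v\|_0$. For $\tau_l=M2^l$ we obtain

$$\|w^{(l)}-J_{\tau_l}h_l\|_*\le\|(1-J_{\tau_l})w^{(l)}\|_*+\|J_{\tau_l}(w^{(l)}-h_l)\|_*\le C(M^{-1}+M^L\eta)\|w^{(l)}\|_*.$$

Choose $M$ and then $\eta$ so that the last factor is at most $1/2$.

Whenever $\|w\|_*<\infty$, the series $f=\sum_lJ_{\tau_l}h_l$ converges in $\mathcal F$. Each seminorm of $f$ is bounded by a constant times $\|w\|_*$, and $\|w-f\|_*\le\frac12\|w\|_*$. Repeat the construction with the remainder, and sum the resulting geometric series. Its sum is an element of $\mathcal F$ that restricts to $w$. $\square$

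**Proof of (b)$\Rightarrow$(c).** Every characteristic hyperplane meets the cylinder $\mathbb R\times G$ over a ball $G\subset\Omega$. By (F2), extensions are unique. The extension map $\mathcal S\to C(\mathbb R^{1+n})$ is therefore linear and has closed graph, so it is continuous. We extend it to complex-valued solutions by linearity.

Let $W$ extend $e^{ik_jt}u_j$. Uniqueness gives $W(t+t',x)=e^{ik_jt'}W(t,x)$. So $W(0,\cdot)$ extends $u_j$ and solves the Helmholtz equation on $\mathbb R^n$. Continuity of the extension map gives the bounds in (c). $\square$

**Proof of Corollary 3, given Theorem 1.** The smooth solutions are the series $\sum_jw_je^{-\kappa k_j^2t}u_j$ with rapidly decreasing $w_j$. Under (a), they converge globally by Theorem 2. Conversely, the characteristic hyperplanes are $t=\text{const}$, so (F2) gives uniqueness of extensions. The preceding proof, applied to $e^{-\kappa k_j^2t}u_j$ and $C([0,\infty)\times\mathbb R^n)$, yields (c). $\square$

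### A.4 Rigidity: proof of (c)$\Rightarrow$(a)

Assume (c). By (F3) the $u_j$ are entire, and they are real on $\mathbb R^n$. Let $\mathcal V$ be their real span. Define

$$X=\{P\in\mathbb C^n:\ \text{the vectors }(u_j(P),\nabla u_j(P))\text{ do not span }\mathbb C^{n+1}\}.$$

This is the common zero set of a family of entire determinants. The boundary condition gives $\Gamma\subset X$.

**Lemma 4 (Only real intersections).** *We have $X\cap\Omega=\emptyset$. If $y\in\Omega$, $e\in S^{n-1}$, $\zeta\in\mathbb C$ and $y+\zeta e\in X$, then $\zeta$ is real.*

*Proof.* Let $P\in X$. There is $(c_0,c)\ne0$ such that $v_j=c_0u_j+c\cdot\nabla u_j$ vanishes at $P$ for every $j$. If $P\in\Omega$, then by (F1) every test function satisfies the same relation at $P$, which is absurd.

Now suppose $P=y+\zeta e$ with $\zeta\notin\mathbb R$. We may take $y=0$ and $\operatorname{Im}\zeta>0$. Put $\alpha=i\bar\zeta$, so that $\operatorname{Re}\alpha>0$ and $\alpha\zeta=i|\zeta|^2$. For large $\tau$ define

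$$g_\tau(x)=e^{-\tau\alpha(x\cdot x-2x\cdot P)}=e^{-\tau\alpha\,x\cdot x}\,e^{2i\tau|\zeta|^2e\cdot x}.$$

On $\mathbb R^n$ this is a wave packet centered at $0$. It is also radial about the complex point $P$.

Fix $M\ge1$ and consider those $j$ with $k_j\le M\tau$. Write $P=a+ib$ with $a,b$ real, and let $G\supset\overline\Omega$ be the real ball of radius $R\ge1$ about $a$. The function $x\mapsto v_j(P+x)$ solves the Helmholtz equation and vanishes at $0$. All its spherical means about $0$ therefore vanish, and so

$$\int_{G+ib}v_jg_\tau\,dz_1\cdots dz_n=0.$$

By Stokes' theorem, $\int_Gv_jg_\tau\,dx$ equals, up to sign, the integral of the same form over $\partial G+i[0,1]b$. On that set, (c) and (F3) give

$$|v_jg_\tau|\le C_{R,M}\,\tau^{C_{R,M}}\exp\big(\tau(CM+CR-R^2\operatorname{Re}\alpha)\big),$$

where $C$ is independent of $R$ and $M$. Fix $R$ so large that this is $O(e^{-\tau})$.

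Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $0$, and set $f_\tau=(c_0-c\cdot\nabla)(\chi g_\tau)$. On $G$ the function $(1-\chi)g_\tau$ is exponentially small, while $v_j$ is polynomially bounded. Hence, for some $\delta>0$,

$$\int_\Omega u_jf_\tau=\int_Gv_j\chi g_\tau=O(e^{-\delta\tau})\quad\text{uniformly for }k_j\le M\tau.$$

Parseval's identity and Weyl's law now give

$$\|f_\tau\|_{L^2}^2\le O(e^{-\delta\tau})+(M\tau)^{-2}\|\nabla f_\tau\|_{L^2}^2.\tag{5}$$

Up to an exponentially small error in $H^1(\mathbb R^n)$, we have $f_\tau=\ell_\tau g_\tau$, where $\ell_\tau=c_0+2\tau\alpha\,c\cdot(x-P)$. Rescaling by $\tau^{1/2}$ shows that, uniformly over affine functions $\ell$,

$$\tau^{n/4}\|\ell g_\tau\|_{L^2}\asymp|\ell(0)|+\tau^{-1/2}|\nabla\ell|,\qquad\|\nabla(\ell g_\tau)\|_{L^2}\le C\tau\|\ell g_\tau\|_{L^2}.$$

Since $(c_0,c)\neq0$, it follows for large $\tau$ that $\|f_\tau\|_{L^2}\ge C_0^{-1}\tau^{-n/4}$ and $\|\nabla f_\tau\|_{L^2}\le C_0\tau\|f_\tau\|_{L^2}$. Here $C_0\ge1$ does not depend on $M$. The choice $M=2C_0$ contradicts (5). $\square$

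Let $Y$ be the common zero set of all entire functions that vanish on $\Gamma$. Then $\Gamma\subset Y\subset X$.

**Lemma 5 (The complex boundary).** *The domain $\Omega$ is convex, and $\Gamma$ is real analytic with positive principal curvatures. We have $Y=\{F=0\}$ for an entire function $F$ with no repeated local factors. Moreover $\nabla F\ne0$ on $\Gamma$, and $\Gamma$ is open in $Y\cap\mathbb R^n$.*

*Proof.* Fix $x_0\in\Gamma$. We first find an entire $F_0$, real on $\mathbb R^n$, with $F_0|_\Gamma=0$ and $\nabla F_0(x_0)\ne0$. In the Dirichlet case, $F_0=u_1$ works by Hopf's lemma.

Otherwise, use boundary normal coordinates $(y',y_n)$ centered at $x_0$. The conditions $B\Delta^mf=0$ determine the odd normal derivatives of $f$ on $\Gamma$ recursively, and leave the even ones free. By Borel's lemma there are smooth $f_0,\dots,f_n$ satisfying all these conditions, such that near $x_0$

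$$f_0|_\Gamma=1,\qquad f_i|_\Gamma=y_i\quad(1\le i<n),\qquad f_n=\tfrac12y_n^2+O(y_n^3).\tag{6}$$

Along $y'=0$, the determinant with rows $(f_i,\nabla_yf_i)$ equals $y_n+O(y_n^2)$. So the corresponding Cartesian determinant has nonzero gradient at $x_0$. By (F1) we may replace the $f_i$ by $C^2$-close elements of $\mathcal V$ and keep this property. The resulting determinant is entire and vanishes on $\Gamma\subset X$. It is the required $F_0$.

Choose Cartesian coordinates in which $x_0=0$ and $\{F_0=0\}$ is locally a holomorphic graph $x_n=\phi(x')$, with $\nabla\phi(0)=0$ and $\Omega$ lying above it. The real points of this graph form $\Gamma$ near $0$. A holomorphic function vanishing at those points vanishes on the graph. So $Y$ coincides with the graph near $0$. In particular, $\Gamma$ is analytic and open in $Y\cap\mathbb R^n$.

Let $e\in\mathbb R^{n-1}$ be a unit vector. The function $\phi(\zeta e)$ is not identically zero, since a closed analytic hypersurface containing a segment contains the whole line. Write $\phi(\zeta e)=c\zeta^m+\cdots$ with $c\ne0$ and $m\ge2$.

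For small $\epsilon>0$ we have $(0,\epsilon)\in\Omega$. By Lemma 4, all $m$ small roots of $\phi(\zeta e)=\epsilon$ are real. They are asymptotic to the $m$-th roots of $\epsilon/c$, so $m=2$ and $c>0$. Thus all principal curvatures are positive. A closed, connected, locally convex set is convex, so $\Omega$ is convex and $\Gamma$ is connected.

Being connected, $\Gamma$ lies in one component of the regular locus of $Y$. The closure of that component is an analytic hypersurface in $\mathbb C^n$. By the solution of the second Cousin problem, it is the zero set of an entire $F$ with no repeated local factors. Since $F$ vanishes on $\Gamma$, this hypersurface is all of $Y$. Finally, $\nabla F\ne0$ at regular points of $Y$. $\square$

Set $Y'=(Y\cap\mathbb R^n)\setminus\Gamma$. This set is closed and disjoint from $\overline\Omega$. The next two lemmas show that it is empty.

**Lemma 6 (A second mirror).** *If $Y'\ne\emptyset$, then $Y'$ contains a piece $\Sigma$ of real analytic hypersurface with the following properties. At some $P\in\Sigma$, a unit normal $\nu_P$ satisfies $P-d\nu_P\in\Omega$ for some $d>0$. Either all $u_j$ vanish on $\Sigma$, or all satisfy $\partial_\nu u_j+cu_j=0$ there with one constant $c$.*

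*Proof.* Fix $y\in\Omega$ and a nearest point of $Y'$. Choose coordinates in which that point is $0$ and $y=(0,-d)$. Since $F(y)\neq0$, Weierstrass preparation writes $F$ near $0$ as a unit times

$$W(x',x_n)=\prod_{i=1}^m(x_n-t_i(x')).$$

The discriminant of $W$ is not identically zero, because $F$ has no repeated factors.

For small real $x'$, the vertical line over $x'$ meets $\Omega$. So all $t_i(x')$ are real by Lemma 4. Since $0$ is a nearest point, $t_i(x')\ge-C|x'|^2$. The sum of the roots is analytic, vanishes at $0$, and has a lower bound of the same form. Its gradient at $0$ therefore vanishes, and it follows that $|t_i(x')|\le C|x'|^2$ for each $i$. Hence the coefficient of $x_n^{m-l}$ in $W$ vanishes to order at least $2l$. The bound $|t_i(x')|\le C|x'|^2$ thus holds for complex $x'$ too.

Choose a real unit vector $\theta$ at which the lowest homogeneous part of the discriminant is nonzero. For some $\eta>0$ and all small $\epsilon>0$, the discriminant has no zeros in the complex ball $|x'-\epsilon\theta|<\eta\epsilon$. There the roots are simple and holomorphic, and Cauchy's estimate gives $|\nabla t_1(\epsilon\theta)|=O(\epsilon)$. Let $\Sigma$ be the real graph of $t_1$ over this ball, and let $P=(\epsilon\theta,t_1(\epsilon\theta))$. As $\epsilon\to0$, the upward normal satisfies $P-d\nu_P\to y$. This gives the first property.

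Every entire function vanishing on $\Gamma$ vanishes on $\Sigma\subset Y$. This settles the Dirichlet case. In the other cases, apply it to

$$(\nabla F\cdot\nabla u)^2-\gamma^2(\nabla F\cdot\nabla F)u^2,\qquad u\in\mathcal V.$$

On $\Sigma$, the vector $\nabla F$ is a nonzero multiple of the real normal. Hence $(\partial_\nu u-\gamma u)(\partial_\nu u+\gamma u)=0$ there. By analyticity, one factor vanishes identically for each $u$. A vector space is not the union of two proper subspaces, so one sign works for all $u\in\mathcal V$. $\square$

We record some facts about billiards in $\Omega$. Let $\beta$ send an oriented line meeting $\Omega$ to its reflection at the exit point. By Lemma 5, such lines cross $\Gamma$ transversally, and $\beta$ is a real analytic map of this set of lines to itself.

For a chord of length $l$ and direction $e$, let $\vartheta,\vartheta'$ be the values of $|e\cdot\nu|$ at its ends. For short chords, Taylor expansion of the signed distance to $\Gamma$ and positivity of curvature give

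$$\vartheta\asymp l,\qquad\vartheta'=\vartheta+O(l^2).$$

By strict convexity, $\vartheta\to0$ forces $l\to0$. Two consequences follow.

**(B1)** For fixed $m$, the change of direction under $\beta^m$ tends to zero as the initial line tends to a tangent line.

**(B2)** Reflections do not accumulate in finite time. Otherwise the chord lengths satisfy $\sum l_i<\infty$. Then $\vartheta_{i+1}\ge(1-Cl_i)\vartheta_i$ bounds the $\vartheta_i$, and hence the $l_i$, away from zero, a contradiction.

**Lemma 7 (There is no second mirror).** *We have $Y\cap\mathbb R^n=\Gamma$.*

*Proof.* Otherwise take $\Sigma,P,\nu_P,d$ from Lemma 6. For $e\in S^{n-1}$, let $\ell(e)$ be the oriented line through $P$ with direction $e$, and put $e^*=e-2(e\cdot\nu_P)\nu_P$. The set

$$\mathcal C=\{e\in S^{n-1}:\ P-te\in\Omega\text{ for some }t>0\}$$

is open and connected, because $\Omega$ is convex and $P\notin\overline\Omega$. For $e$ in a neighborhood $O\subset\mathcal C$ of $\nu_P$, both $P-de$ and $P+de^*$ lie in $\Omega$.

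*Claim: for each $e\in O$ there is $m\ge0$ such that $\beta^m\ell(e)$ has direction $e^*$.*

Put $y=P-de$, and fix a ball $G\supset\overline\Omega\cup\Sigma$. Choose $f$ with compact support in $\Omega$ and

$$\mathrm{WF}(f)=\{(y,\tau e):\tau>0\}$$

(Hörmander, Theorem 8.1.4). Applying a power of $(1-\Delta)^{-1}$ and cutting off again, we can give $f$ any finite number of continuous derivatives. By (c), enough derivatives make

$$U(t,x)=\sum_j\langle f,u_j\rangle\cos(k_jt)\,u_j(x)$$

converge in $C^2(\mathbb R\times G)$. This solution of the wave equation satisfies the boundary conditions on both $\Gamma$ and $\Sigma$.

For small $|t|$, finite propagation speed shows that $U$ agrees in $\Omega$ with the whole-space solution $\frac12(e^{it\sqrt{-\Delta}}+e^{-it\sqrt{-\Delta}})f$. So $t\mapsto y+te$ is singular, and it is the only singular motion present in $\Omega$ at small times.

This motion crosses $\Sigma$ at $P$ at time $d$. By (F4), the reflected motion $t\mapsto P+(t-d)e^*$ is singular. At time $2d$ it is in $\Omega$. From this position and direction, follow the billiard trajectory in $\Omega$ backward to time $0$. By (B2) it has finitely many reflections, and by (F4) each of its segments is singular. At small positive times it must therefore coincide with $y+te$. This proves the claim.

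By Baire's theorem, a single $m$ works on a nonempty open subset of $O$. Both $e^*$ and the direction of $\beta^m\ell(e)$ are analytic functions of $e\in\mathcal C$. They therefore agree on all of $\mathcal C$.

Let $e$ tend to a point $e_0\in\partial\mathcal C$. The line $\ell(e_0)$ is tangent to $\Gamma$, so (B1) gives $e_0^*=e_0$. Thus every point of $\partial\mathcal C$ is orthogonal to $\nu_P$. However, a great circle through $\nu_P$ meets $\mathcal C$ in an open arc containing $\nu_P$. This arc has length less than $\pi$, because $P$ lies outside the compact convex set $\overline\Omega$. Its endpoints cannot both be orthogonal to $\nu_P$. $\square$

**Lemma 8.** *The domain $\Omega$ is an ellipsoid.*

*Proof.* Put the origin in $\Omega$. Let $\Pi$ be a real plane through it, with orthonormal coordinates $x_1,x_2$. On its complexification use $z=x_1+ix_2$ and $z'=x_1-ix_2$, and write $F(z,z')$ for the restriction of $F$. The real points are those with $z'=\bar z$, and we identify $\Pi$ with the $z$-plane.

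The points with $|z'|=|z|$ are exactly the complex multiples of real vectors. By Lemmas 4 and 7,

$$F(z,z')=0\ \text{ and }\ |z'|=|z|\quad\Longrightarrow\quad z'=\bar z\ \text{ and }\ z\in\Gamma\cap\Pi.\tag{7}$$

Let $Z(z)$ count the zeros of $F(z,\cdot)$ in the disc $|z'|<|z|$, with multiplicity. By (7) and the argument principle, $Z$ is locally constant off $\{0\}\cup(\Gamma\cap\Pi)$. Since $F(0,0)\ne0$, we have $Z=0$ in $\Omega\cap\Pi$.

Let $z_0\in\Gamma\cap\Pi$, and let $v\in\mathbb C$ be the outer unit normal of the section there. Convexity gives $\operatorname{Re}(\bar z_0v)>0$. At $(z_0,\bar z_0)$, the differential $dF$ is a nonzero multiple of $\bar v\,dz+v\,dz'$. So $\bar z_0$ is a simple zero of $F(z_0,\cdot)$. For $z=z_0+\epsilon v$ it moves to

$$z'=\bar z_0-\epsilon\bar v+O(\epsilon^2).$$

It enters the disc as $\epsilon$ becomes positive. By (7), no other zero crosses the circle. Hence $Z=1$ on the connected set $\Pi\setminus\overline\Omega$.

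The unique zero $S(z)$ is holomorphic on this exterior region. It satisfies $|S(z)|<|z|$ and has boundary values $\bar z$. Let

$$\psi(\zeta)=c\zeta+c_0+\sum_{l\ge1}c_l\zeta^{-l}$$

map $|\zeta|>1$ conformally onto the exterior. Then $S\circ\psi$ has at most a simple pole at infinity, and equals $\overline\psi$ on the unit circle. Comparing Fourier coefficients gives $c_l=0$ for $l\ge2$. So $\Gamma\cap\Pi$ is an ellipse.

Finally, let $g$ be the Minkowski functional of $\Omega$, and put

$$l(x)=g(x)-g(-x),\qquad q(x)=g(x)g(-x).$$

For an ellipse surrounding the origin, $l$ is linear and $q$ is a positive definite quadratic form. Here this holds on every plane through $0$. Thus $l$ is linear on $\mathbb R^n$. The continuous function $q$ satisfies the parallelogram law, so it is a positive definite quadratic form. Since $1-l(x)-q(x)=(1-g(x))(1+g(-x))$, we obtain $\Omega=\{q+l<1\}$. $\square$

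**The Robin case.** Let $\gamma>0$, write the ellipsoid as in Appendix A.2, and suppose $a_1\ne a_2$. Along $x(\varphi)=(a_1\cos\varphi,a_2\sin\varphi,0,\dots,0)$, every $u\in\mathcal V$ satisfies

$$(E^{-1}x\cdot\nabla u)^2=\gamma^2\Big(\frac{\cos^2\varphi}{a_1^2}+\frac{\sin^2\varphi}{a_2^2}\Big)u^2.$$

Both sides are entire in $\varphi$, and the factor in parentheses on the right has a simple complex zero. Unless $u(x(\varphi))\equiv0$, the right side vanishes there to odd order, which is impossible for a square. So all $u\in\mathcal V$ vanish at $x(0)$. But the function $f_0$ in (6), constructed at $x(0)$, is a uniform limit of elements of $\mathcal V$ and equals $1$ there. This contradiction shows that all semi-axes are equal.

This proves (c)$\Rightarrow$(a) and completes the proof of Theorem 1. $\square$
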